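# The Square-Root Limit of Learning-Rate Acceleration for the Generalized Fuzzy CMAC and Successive Over-Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines how the learning time of cyclic least-square training can depend on the normalized learning rate $\omega\in(0,2)$. For every training set and every order, the logarithm of the learning time is 1-Lipschitz in $\log(\omega/(2-\omega))$. If feature vectors may have either sign, this is the only restriction on compact intervals, up to a constant factor. Suppose that $n$ samples span dimension $d$ and share one rate, and let $T(\omega)$ be the number of sweeps that halves every initial error. We prove that $T(1)\le 9(n/d)\,T(\omega)^2$, which is sharp up to the constant. Hence, for every symmetric positive definite matrix and every ordering, successive over-relaxation can at best take the square root of the Gauss–Seidel iteration count in the energy norm. The same law holds for asymptotic rates outside an exponentially small set of $\omega$. It fails when two different rates are allowed.

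**Key words** fuzzy CMAC, learning rate, learning time, limit cycle, successive over-relaxation

The CMAC of Albus [1] stores a function in a table of weights and corrects a few of them after each sample. When a finite training set is presented cyclically, the weights approach a limit cycle [3,4]. Wang, Baldwin and Martin [2] proved this for the generalized fuzzy CMAC. They gave an admissible interval for the learning rate and showed that the cycle tends to the least square solution as the rate tends to zero (see also [5,6]). They ended by asking how the convergence could be made faster. Their rule has one free parameter, so the first thing to settle is how much that parameter can achieve.

The same question is classical in numerical analysis. The rule is the relaxed Kaczmarz method, and for independent samples it is successive over-relaxation (SOR). The closest earlier results are as follows.

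(1) For consistently ordered positive definite matrices, Young [7] showed that the best rate reduces the Gauss–Seidel iteration count to the order of its square root.

(2) Kahan [8] bounded the spectral radius below by $|1-\omega|$. For Stieltjes matrices, Kahan and Varga [8,9] showed that Young's optimal value cannot be improved. That argument depends on the signs of the entries.

(3) For general positive definite matrices, there are an identity for the norm of one sweep [10] and upper bounds on the iteration count [11]. Such bounds have been used to learn the rate [12].

(4) Gauss–Seidel can be slower than its randomized version by a factor of order $n^2$ [13], so there are systems with much room for acceleration.

These results leave open whether a well-chosen rate can gain more than a square root on a general system. A telescoping argument like that of [14] gives only $T(1)=O(nT(\omega)^2)$, which allows arbitrary gains on large systems. Our results are as follows.

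(1) We compare the runs of one training sequence at two sets of rates, with no dependence on the number of samples or the dimension (Theorems 2 and 3). For features of arbitrary sign, the comparison has a converse (Theorem 4).

(2) With a common normalized rate and white noise in the targets, the covariance of the limit cycle is monotone in the rate (Theorem 5).

(3) A common rate gains at most a square root, up to the factor $n/d$ (Theorem 6, the main result). Both over-relaxation and under-relaxation attain this gain (Theorem 7).

(4) Two rates can gain an unbounded factor while needing only four sweeps (Theorem 8).

(5) The square-root law holds for spectral radii outside a small exceptional set of rates (Theorem 9).

Several tools come from elsewhere. The energy balance of one step is standard in adaptive filtering [16]. Theorem 3 is a form of the Schwarz–Pick lemma, and Theorem 4 uses the factorization of lossless filter banks [17]. A square-root limit of similar appearance is known for lifted Markov chains [15].

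## 1 The Learning Rule and Its Learning Time

Let $w_s\neq0$ be the vector of selected and normalized firing strengths of sample $s$, and let $Y_s$ be its target, $s=1,\dots,n$. The learning rule of [2] is
$$v\leftarrow v+\frac{\alpha}{M}\,(Y_s-\langle w_s,v\rangle)\,w_s. \tag{1}$$
Put $a_s=w_s/\|w_s\|$, $y_s=Y_s/\|w_s\|$ and $\omega_s=\alpha\|w_s\|^2/M$. Then (1) becomes
$$v\leftarrow v+\omega_s\,(y_s-\langle a_s,v\rangle)\,a_s. \tag{2}$$
The convergence condition of [2] is $0<\alpha<\alpha_{\max}=2M/\max_s\|w_s\|^2$, that is, $0<\omega_s<2$ for all $s$.

We speak of a *common rate* when $\omega_s=\omega$ for all $s$. This is the case for the normalized rule (2) with one parameter. It is also the case for (1) when the $w_s$ have equal norms, as in Albus's CMAC.

**Definition 1.** For $0<\omega<2$, put
$$\beta=\frac{\omega}{2-\omega},\qquad \lambda=\frac1\beta,\qquad \theta=\theta(\omega)=\log\beta .$$

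Let $P_s=a_sa_s^T$. Only the component of $v$ in the span of the $a_s$ changes, so we work on that span and call its dimension $d$. In one sweep, the difference of two runs is multiplied by
$$G=(I-\omega_nP_n)\cdots(I-\omega_1P_1).$$
A step $x\mapsto x-\delta$ with $\delta=\omega Px$ satisfies
$$\|x\|^2-\|x-\delta\|^2=\lambda\|\delta\|^2. \tag{3}$$
If $\|Gx\|=\|x\|$, then all steps vanish and $x=0$. Hence $\|G\|<1$, the limit cycle exists, and $G$ governs the approach to it.

Theorems 1, 3, 6 and 9 also allow the $P_s$ to be orthogonal projections of any rank whose ranges span the space. We define the *redundancy* by
$$\nu=\frac1d\sum_s\operatorname{rank}P_s\ \ge1 .$$
For single samples, $\nu=n/d$.

For single samples, let $A$ have rows $a_s^T$, and let $L$ be the strictly lower triangular part of $\Gamma=AA^T$. At a common rate, the steps are $c_sa_s$ with $(I/\omega+L)c=Ax$. Therefore
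$$G=I-A^T(I/\omega+L)^{-1}A,\qquad \|x\|^2-\|Gx\|^2=\omega(2-\omega)\|(I+\omega L)^{-1}Ax\|^2. \tag{4}$$

**Remark 1.** After diagonal scaling, every symmetric positive definite matrix is $\Gamma=AA^T$ with $A$ square and with unit rows. The substitution $x=A^Te$ turns $G$ into the SOR matrix $I-(I/\omega+L)^{-1}\Gamma$, and it turns $\|x\|$ into the energy norm of $e$. Thus SOR is the case $\nu=1$, and Gauss–Seidel is $\omega=1$. Block SOR also has $\nu=1$, and symmetric SOR has $\nu=2$.

**Definition 2.** Let $\Phi(p)=(1+p)/(1-p)$, with $\Phi(1)=\infty$. The *halving time* and the *learning time* are
$$T=\min\{k\ge1:\|G^k\|\le\tfrac12\},\qquad \tau=\min_{k\ge1}\ k\,\Phi(\|G^k\|).$$
At a common rate we write $T(\omega)$ and $\tau(\omega)$.

Since $\Phi(e^{-t})=\coth(t/2)$ and $\tanh$ is concave on $[0,\infty)$, we have
$$\Phi(p^r)\ge\Phi(p)/r\quad(r\ge1),\qquad p\le e^{-2/\Phi(p)}. \tag{5}$$

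**Theorem 1.** *We have $T\le\tau\le3T$. Moreover $\Phi(\rho(G))\le\tau\le\Phi(\|G\|)$, where $\rho$ is the spectral radius.*

*Proof.* The choices $k=T$ and $k=1$ give the two upper bounds on $\tau$. By (5), $k\Phi(\|G^k\|)\ge k\Phi(\rho^k)\ge\Phi(\rho)$.

Let $k$ attain the minimum, and put $p=\|G^k\|$. If $p\le1/2$, then $T\le k\le\tau$. Otherwise $k<\tau/3$. By (5), $\lceil\frac12\Phi(p)\log2\rceil$ blocks of $k$ sweeps halve the error. Hence $T\le k+\frac12\tau\log2<\tau$. ∎

## 2 Dependence of the Learning on the Learning Rate

We first compare two runs for projections onto arbitrary convex sets. This includes training with an error tolerance, where each sample defines a slab.

Let $C_1,\dots,C_N$ be closed convex subsets of a real Hilbert space, with repetitions allowed and with projections $\pi_t$. Consider
$$x_t=x_{t-1}-\delta_t,\qquad \delta_t=\omega_t(x_{t-1}-\pi_tx_{t-1}),$$
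and a second run $x'_t$ with rates $\omega_t'$ and the same starting point. All rates lie in $(0,2)$. Put
$$\Delta=\max_t|\theta(\omega_t)-\theta(\omega'_t)|.$$

**Theorem 2.** *If $C=\bigcap_tC_t$ is nonempty, then*
$$\|x_N-x_N'\|^2\le\sinh^2(\Delta/2)\,\big[\operatorname{dist}(x_0,C)^2-\operatorname{dist}(x'_N,C)^2\big].$$
*In particular, if the first run halves the distance to $C$, then $\operatorname{dist}(x'_N,C)^2\le(1-e^{-\Delta}/4)\operatorname{dist}(x_0,C)^2$.*

*Proof.* Consider one step and omit its index. We have $\pi x=(x-\delta/2)-\lambda\delta/2$, and similarly for $x'$. Hence
$$\|x-x'\|^2-\|(x-\delta)-(x'-\delta')\|^2=\langle\delta-\delta',\lambda\delta-\lambda'\delta'\rangle+2\langle\delta-\delta',\pi x-\pi x'\rangle. \tag{6}$$
The last term is nonnegative, because $\delta$ and $\delta'$ are outward normals at $\pi x$ and $\pi x'$. It is zero if the set is a subspace.

Completing the square in $\delta$ gives
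$$-\langle\delta-\delta',\lambda\delta-\lambda'\delta'\rangle\le\frac{(\lambda-\lambda')^2}{4\lambda}\|\delta'\|^2=\sinh^2\!\Big(\frac{\theta-\theta'}2\Big)\lambda'\|\delta'\|^2.$$
Summing (6), we obtain $\|x_N-x_N'\|^2\le\sinh^2(\Delta/2)\sum_t\lambda_t'\|\delta_t'\|^2$.

Now apply (6) with the first run replaced by the point of $C$ nearest to $x_0$, which never moves. This gives
$$\sum_t\lambda_t'\|\delta_t'\|^2\le\operatorname{dist}(x_0,C)^2-\operatorname{dist}(x'_N,C)^2,$$
and the first assertion follows.

For the second, assume $x_0\notin C$ and put $q=\operatorname{dist}(x_N',C)/\operatorname{dist}(x_0,C)$. If $q<3/4$, the assertion is immediate. Otherwise $1/16\le\sinh^2(\Delta/2)(1-q^2)\le e^\Delta(1-q^2)/4$. ∎

The theorem concerns individual runs, so the rates may have been chosen by looking at the errors. For subspaces, the comparison takes a sharp form.

**Theorem 3.** *Let $C_t=\ker P_t$ and $\|x_0\|=1$. Then*
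$$\Phi(\|x_N'\|)\le e^\Delta\,\Phi(\|x_N\|). \tag{7}$$
*Consequently, for every training set and every order,*
$$|\log\tau(\omega)-\log\tau(\omega')|\le|\theta(\omega)-\theta(\omega')|. \tag{8}$$
*For rule (1) with arbitrary norms $\|w_s\|$, inequality (8) holds with $\theta$ replaced by $\log(\alpha/(\alpha_{\max}-\alpha))$.*

*Proof.* Put $p=\|x_N\|$ and $q=\|x'_N\|$. By (3),
$$\sum_t\lambda_t\|\delta_t\|^2=1-p^2,\qquad\sum_t\lambda'_t\|\delta'_t\|^2=1-q^2.$$
Summing (6), whose last term now vanishes, we find
$$2-2\langle x_N,x_N'\rangle=\sum_t(\lambda_t+\lambda_t')\langle\delta_t,\delta_t'\rangle. \tag{9}$$
We have $\lambda_t+\lambda'_t\le2\cosh(\Delta/2)\sqrt{\lambda_t\lambda'_t}$. The Cauchy–Schwarz inequality therefore gives
$$1-pq\le\cosh(\Delta/2)\sqrt{(1-p^2)(1-q^2)}.$$
If one of $p,q$ equals 1, so does the other. Otherwise write $p=\tanh a$ and $q=\tanh b$. The inequality becomes $\cosh(a-b)\le\cosh(\Delta/2)$. Since $\Phi(\tanh a)=e^{2a}$, this is (7).

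Apply (7) to $k$ sweeps, take the supremum over $x_0$, multiply by $k$, and minimize over $k$. By symmetry in the two rates, this proves (8).

For rule (1) with $\alpha>\alpha'$, we have
$$\theta(\omega_s)-\theta(\omega_s')=\log\frac{\alpha}{\alpha'}+\log\frac{2M-\alpha'\|w_s\|^2}{2M-\alpha\|w_s\|^2}.$$
This is positive, and it is largest at the largest $\|w_s\|$. That gives the last assertion. ∎

A single sample with $\omega,\omega'\le1$ gives equality in (7). The next theorem shows that (8) is essentially the only general law. In particular, the learning time can have any number of deep valleys as a function of the rate.

**Theorem 4.** *Let $J$ be a compact interval, and let $f:J\to[1,\infty)$ have a 1-Lipschitz logarithm. There is a finite list of unit vectors, with entries of either sign, such that*
$$f(\theta)/2\le\tau(\omega)\le4f(\theta)\qquad\text{whenever }\theta=\theta(\omega)\in J.$$

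*Proof.* We use the variable $z=1-\omega$. A step is then $I-P+zP$, and $\beta=(1-z)/(1+z)$. The interval $J$ corresponds to a compact interval $J'\subset(-1,1)$.

*Step 1. Every real polynomial matrix $G(z)$ that is unitary on $|z|=1$ and has $G(1)=I$ is the matrix of a sweep.*

Its determinant is a polynomial of modulus one on the circle, so it equals $z^n$ for some $n$. If $n=0$, then $G(z)^{-1}=G(1/z)^T$ is a polynomial, and so $G=I$. If $n>0$, take a real unit vector $a\in\ker G(0)$ and put $P=aa^T$. Then $G(z)(I-P+z^{-1}P)$ satisfies the same hypotheses and has determinant $z^{n-1}$. Induction completes the step.

*Step 2. Let $\varphi$ be analytic in the unit disc, bounded by 1, and real on $(-1,1)$. Then $\operatorname{diag}(\varphi,0)$ is a uniform limit on $J'$ of $2\times2$ sweep matrices.*

By taking Fejér means, we may assume that $\varphi$ is a real polynomial. The Fejér–Riesz theorem gives a real polynomial $\psi$ with $|\varphi|^2+|\psi|^2=1$ on the circle. For $\ell$ at least the degree of both, the polynomial matrix
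$$U(z)=\begin{pmatrix}\varphi(z)&-z^\ell\psi(1/z)\\ \psi(z)&z^\ell\varphi(1/z)\end{pmatrix}$$
is unitary on the circle. Its value $U(1)$ is a rotation through some angle $\gamma$.

Let $u_j$ be the unit vector at angle $j\gamma/r$, and put $D_j=u_ju_j^T+z^m(I-u_ju_j^T)$. By Step 1,
$$U(1)^{-1}D_r\cdots D_1D_0\,U(z)\,D_0$$
is a sweep matrix. As $m\to\infty$, it tends uniformly on $J'$ to $\cos^r(\gamma/r)\operatorname{diag}(\varphi,0)$. Now let $r\to\infty$.

*Step 3.* Choose a finite $\frac1{10}$-net $\{\theta_j\}$ in $J$, and put
$$Z_j=1+\frac{2f(\theta_j)}{\beta e^{-\theta_j}+e^{\theta_j}/\beta},\qquad\varphi_j=\frac{Z_j-1}{Z_j+1}.$$
For $|z|<1$ we have $\operatorname{Re}\beta>0$, so $\operatorname{Re}Z_j\ge1$ and Step 2 applies to $\varphi_j$. On the real axis,
$$\Phi(\varphi_j)=Z_j=1+\frac{f(\theta_j)}{\cosh(\theta-\theta_j)}.$$
The Lipschitz condition gives $0.9f\le\max_jZ_j\le3f$ on $J$.

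Place the approximating lists in mutually orthogonal planes and concatenate them. Both $\|G\|$ and $\rho(G)$ then approach $\max_j\varphi_j$ uniformly on $J'$. Theorem 1 completes the proof. ∎

The accuracy of the limit cycle depends on the rate in a simpler way than the speed does. Put $K=L-L^T$, and let $\Pi$ be the orthogonal projection onto $\ker A^T$. Write $K_0=\Pi K\Pi$ and $F=A^\dagger K\Pi$, where $\dagger$ denotes the pseudoinverse.

**Theorem 5.** *Run (2) from $v=0$ at a common rate. The weights at the ends of the sweeps converge to*
$$v(\omega)=A^\dagger y-\beta F(I+\beta K_0)^{-1}y .$$
*If $y$ has covariance $\sigma^2I$, then*
$$\operatorname{Cov}v(\omega)=\sigma^2(A^TA)^\dagger+\sigma^2\beta^2F(I+\beta^2K_0^TK_0)^{-1}F^T.$$
*This matrix is nondecreasing in $\omega$ in the semidefinite order.*

*Proof.* The steps $c_sa_s$ of the limit cycle satisfy $(I/\omega+L)c=y-Av$ and $A^Tc=0$. Since $2L=AA^T-I+K$, it follows that
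$$(\lambda I+K)c=2(y-Av).$$
Applying $\Pi$ gives $c=2\beta(I+\beta K_0)^{-1}\Pi y$. Applying $A^\dagger$ then gives the formula for $v(\omega)$.

The two terms of this formula are uncorrelated, because $A^\dagger\Pi=0$ and $K_0$ commutes with $\Pi$. The covariance follows because $K_0$ is skew. Finally, $\beta^2/(1+\beta^2t)$ increases with $\beta$ for every $t\ge0$. ∎

Here $A^\dagger y$ is the least square solution of the normalized equations. For samples of equal norm, the limit found in [2] is therefore approached monotonically in covariance.

## 3 Proof of the Square-Root Limit of Acceleration

By Theorem 3, a large gain requires a rate close to 0 or 2. At such a rate, a sweep nearly preserves volume and so cannot contract quickly. These two facts give the main theorem.

**Theorem 6.** *For every training set, every order and every common rate $\omega\in(0,2)$,*
$$\tau(1)\le\nu\,\tau(\omega)^2,\qquad T(1)\le9\nu\,T(\omega)^2.$$
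*In particular, suppose that point or block SOR, with any parameter and ordering, halves every initial error of a symmetric positive definite system in $k$ sweeps in the energy norm. Then Gauss–Seidel with the same ordering does so in at most $9k^2$ sweeps.*

*Proof.* We have $|\det G|=|1-\omega|^{\nu d}$. As in Kahan's argument [8], it follows that
$$\rho(G)\ge|1-\omega|^\nu. \tag{10}$$
Note that $\Phi(|1-\omega|)=e^{|\theta|}$. By Theorem 1 and (5),
$$\tau(\omega)\ge\Phi(|1-\omega|^\nu)\ge e^{|\theta|}/\nu. \tag{11}$$
Combining (8) and (11), we obtain
$$\tau(1)\le e^{|\theta|}\tau(\omega)\le\nu\,\tau(\omega)^2.$$
Theorem 1 converts this into the bound on $T$, and Remark 1 gives the statement on SOR. ∎

**Remark 2.** By (11), every rate that improves on $\omega=1$ has $|\theta|\le\log(\nu\tau(1))$. By (8), a grid of spacing $\log4$ in this interval contains a rate within a factor 2 of the best learning time. The search for a good rate thus needs only logarithmically many candidates, for every system.

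**Remark 3.** For rule (1) with unequal norms and $\alpha\le\alpha_{\max}/2$, we have $|\det G|\ge(1-\max_s\omega_s)^n$. The same proof gives $T(\alpha_{\max}/2)\le9\nu T(\alpha)^2$, where $T$ is written as a function of $\alpha$.

**Remark 4.** Suppose that each sweep uses a new order, drawn independently from a fixed law. Replace $\|G^k\|$ by
$$\sup_{\|x\|=1}\big(\mathbb E\|G_k\cdots G_1x\|^2\big)^{1/2}.$$
This quantity is submultiplicative. It is at least $|1-\omega|^{\nu k}$, by the arithmetic–geometric mean inequality for squared singular values. Identity (9) may be averaged before the Cauchy–Schwarz inequality is applied. Hence Theorem 6 also holds for random reshuffling in mean square.

The following two examples use nonnegative firing strengths of equal norm. The first is Young's case [7], and the second is the matrix of [13].

**Theorem 7.** *The exponent 2 and the factor $\nu$ in Theorem 6 are sharp.*

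*(1) Let $r\ge1$ be an integer, and let $0<s<1/r$. List two samples at angle $\arcsin s$ alternately, $r$ times each, so that $\nu=r$. Then*
$$T\Big(\frac2{1+s}\Big)\le\frac4{rs},\qquad T(1)\ge\frac1{3rs^2}.$$

*(2) Let $w_j=(e_0+e_j)/2$ for $j=1,\dots,n$, so that $\nu=1$. For large $n$, we have $T(1/n)\le18n$ and $T(1)\ge cn^2$ with an absolute $c>0$.*

*Proof.* (1) Let $H$ be the matrix for one pair of steps, so that $G=H^r$. Then
$$\det H=(1-\omega)^2,\qquad\operatorname{tr}H=2-2\omega+\omega^2(1-s^2).$$
At $\omega=1$ we get $\rho(H)=1-s^2$. Theorem 1 and (5) give $T(1)\ge1/(3rs^2)$.

At $\omega=2/(1+s)$, the matrix $H$ has the double eigenvalue $\mu=(1-s)/(1+s)\le e^{-2s}$. Since $H$ is a contraction, the off-diagonal entry of its Schur form is at most $1-\mu^2\le4s$ in modulus. Thus $\|H^k\|\le\mu^{k-1}(1+4ks)$. For $k=\lceil3/s\rceil$ this is at most $17e^{-4}<1/2$. Hence $T\le\lceil3/(rs)\rceil\le4/(rs)$.

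(2) All off-diagonal entries of $\Gamma$ equal $1/2$. Its least eigenvalue is $1/2$, and $\|L\|\le n/2$. At $\omega=1/n$, formula (4) gives $1-\|G\|^2\ge2/(9n)$. Hence $T\le\Phi(\|G\|)\le18n$.

At $\omega=1$, the eigenvalue equation is $(\mu(I+L)+L^T)e=0$. Substitute $e_j=\xi^j$ with $\xi\ne1$. The differences of consecutive rows vanish if $\mu=\xi/(2\xi-1)$. The first row then vanishes if $(2\xi-1)\xi^{n-1}=1$, and in that case $\mu=\xi^n$.

With $\xi=e^{\zeta/n}$, it suffices to solve
$$(1-1/n)\zeta+\log(2e^{\zeta/n}-1)=2\pi i.$$
The implicit function theorem at $(\zeta,1/n)=(2\pi i,0)$ gives a solution with $(1+1/n)\zeta=2\pi i+O(n^{-2})$. Hence $|\mu|=1-O(n^{-2})$, and Theorem 1 applies. ∎

The assumption of a common rate cannot be removed from Theorem 6.

**Theorem 8.** *For every $m$, there are $2m$ linearly independent unit vectors, with entries of either sign, that have the following properties.*

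*(1) Every common rate has $T(\omega)\ge m^{1/4}/7$, and $T(1)\ge3\sqrt m/16$.*

*(2) With a suitable rate in $(1,2)$ on the first $m$ vectors and rate 1 on the others, $T\le4$.*

*Proof.* Let $S$ be the $m\times m$ lower shift, and define $B=(I-S)^{1/2}$ by the binomial series. This is a lower triangular Toeplitz matrix with unit diagonal. For $h\in\mathbb C^m$,
$$h^*Bh=\frac1{2\pi}\int_0^{2\pi}(1-e^{it})^{1/2}\Big|\sum_jh_je^{ijt}\Big|^2dt.$$
For $0<t<2\pi$, the symbol is nonzero and has argument in $[-\pi/4,\pi/4]$. Hence $\Gamma=(B+B^T)/2$ is positive definite with unit diagonal, and $K=(B-B^T)/2$ satisfies $|h^*Kh|\le h^*\Gamma h$.

Put $A=\Gamma^{1/2}$, with rows $a_j^T$. The matrix $W=A^{-1}KA^{-1}$ is skew and has norm at most 1. The training list in $\mathbb R^m\oplus\mathbb R^m$ consists of the vectors $(a_j,0)$, followed by the vectors $(e_j,e_j)/\sqrt2$.

(2) First use rate 2 on the first family. Since $I/2+L=B/2$, formula (4) shows that this family acts on the first component by $Q=I-2(I+W)^{-1}$.

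The second family is orthonormal. At rate 1 it projects onto $\{(u,-u)\}$. On this subspace a whole sweep acts by
$$(I+Q)/2=W(I+W)^{-1},$$
whose norm is at most $2^{-1/2}$. Hence $\|G^4\|\le2^{-3/2}<1/2$. By continuity, $\|G^4\|<1/2$ still holds for a first rate slightly below 2.

(1) The row sums of $B$ are $\binom{2k}k4^{-k}\le(k+1)^{-1/2}$, for $k=0,\dots,m-1$. So the unit vector $u=(1,\dots,1)^T/\sqrt m$ has $\|Au\|^2\le2/\sqrt m$. The unit vector $x=(u,-u)/\sqrt2$ is orthogonal to the second family. Its squared inner products with all the training vectors therefore sum to at most $1/\sqrt m$.

Run $k$ sweeps from $x$ at rate 1, and put $D=1-\|G^kx\|^2=\sum_t\|\delta_t\|^2$. Each $\delta_t$ is parallel to its training vector, so
$$D=1-\Big\|x-\sum_t\delta_t\Big\|^2\le2\sum_t\langle x,\delta_t\rangle\le2\sqrt D\,(k/\sqrt m)^{1/2}.$$
Thus $D\le4k/\sqrt m$, and halving requires $k\ge3\sqrt m/16$. Theorem 6 gives the bound for every other common rate. ∎

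SOR is traditionally assessed by its asymptotic rate $R(\omega)=-\log\rho(G)$. Since $G$ need not be normal, Theorem 6 does not settle this case. We use Vesentini's theorem: if $G(z)$ is an analytic matrix function, then $\log\rho(G(z))$ is subharmonic [18, Section 6.4].

**Theorem 9.** *For any training set with $R(1)<\infty$ and any $c>1$, the set*
$$E=\big\{\theta(\omega):R(\omega)\ge c\sqrt{\nu R(1)}\big\}$$
*of common rates has Lebesgue measure at most $4/(e^{c^2-1}-1)$.*

*Proof.* Let $z=1-\omega=-\tanh(\theta/2)$, and allow $z$ to be complex. For $|z|\le1$, each factor $I-P+zP$ is a contraction. Hence $u(z)=-\log\rho(G(z))$ is nonnegative and superharmonic in the disc, and $u(0)=R(1)>0$.

For real $\zeta$, let $g(z,\zeta)=\log|(1-\zeta z)/(z-\zeta)|$ be the Green function of the disc. At two real points with parameters $\theta$ and $\theta'$, it equals $\log\coth(|\theta-\theta'|/2)$.

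Put $s=c\sqrt{\nu R(1)}$, and identify $E$ with its image in $(-1,1)$. By (10),
$$g(0,\zeta)\ge s/\nu\qquad(\zeta\in E). \tag{12}$$
Together with the continuity of $\rho$, this shows that $E$ is compact. Suppose that its measure $\ell$ in the variable $\theta$ is positive, and put
$$V(z)=\frac1\ell\int_Eg\big(z,-\tanh(\theta'/2)\big)\,d\theta'.$$
This is the Green potential of a bounded density on a compact subset of a segment. It is continuous on the closed disc, harmonic off $E$, and zero on the circle.

The kernel decreases with $|\theta-\theta'|$, and $\coth t\le1+1/t$. So on the real segment,
$$V\le\frac2\ell\int_0^{\ell/2}\log(1+2/t)\,dt\le1+\log(1+4/\ell)=:V_0 .$$
The function $u-(s/V_0)V$ is superharmonic off $E$. It is nonnegative on $E$ and has nonnegative lower limits at $E$ and at the circle. By the minimum principle, it is nonnegative throughout the disc.

Evaluating at $z=0$ and using (12), we obtain
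$$R(1)\ge\frac s{V_0}\,V(0)\ge\frac{s^2}{\nu V_0}=\frac{c^2R(1)}{V_0}.$$
Hence $V_0\ge c^2$, which is the stated bound on $\ell$. ∎

Young's optimal rate has $R\approx2\sqrt{R(1)}$ when $R(1)$ is small. For comparison, on any symmetric positive definite matrix with $R(1)<\infty$, the rates with $R\ge3\sqrt{R(1)}$ occupy a set of $\theta$-measure less than $0.0014$.

## 4 Conclusion

The logarithm of the learning time is 1-Lipschitz in $\log(\omega/(2-\omega))$, whatever the &-operation, the training set and the order. As a result, a common normalized rate can at best take the square root of the learning time, up to the number of samples per dimension. In order of magnitude, Young's acceleration is therefore the largest that SOR can achieve on any symmetric positive definite system, measured by halving times in the energy norm. A larger gain requires a change in the rule, and Theorem 8 shows that a second rate can be enough on some systems.

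Two questions remain. We do not know whether, for independent samples, the exceptional set of Theorem 9 is empty once $c$ exceeds an absolute constant. We also do not know which profiles of Theorem 4 can occur when the features must be nonnegative or independent.
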